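# Sequential convex bilevel programming under quadratic growth: superlinear convergence with non-unique worst cases

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonconvex robust optimization problems with concave lower level problems and compact, convex, semialgebraic uncertainty sets. The sequential convex bilevel programming method of Houska and Diehl converges locally quadratically if linear independence, strict complementarity and second order sufficiency hold on both levels. We replace these conditions by quadratic growth of an exact penalty function and of the lower level problems, and prove local R-superlinear convergence of a modified method. The worst cases may form a continuum, and the optimality system need not satisfy a Lipschitz error bound. The method carries one scenario per function, uses derivatives up to second order, and solves only convex subproblems. For data with Lipschitz third derivatives, two evaluations per iteration give an R-order above one, and cycles of $n_w+2$ evaluations give R-quadratic convergence, where $n_w$ is the dimension of the uncertainty. If the worst cases are unique and the active upper level gradients are linearly independent, Lipschitz Hessians and one evaluation per iteration suffice for R-quadratic convergence. The rates refer to evaluations: an accuracy $\delta$ costs $O(\log\log(1/\delta))$ evaluations and $O(\log(1/\delta))$ convex programs. Two parameters of the method must be sufficiently large, and a restart scheme removes the need to know them.

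**Keywords** Robust optimization · Semi-infinite optimization · Sequential convex programming · Quadratic growth · Superlinear convergence

**Mathematics Subject Classification** 90C34 · 90C47 · 90C55

## 1 Introduction

This paper deals with robust counterpart problems

$$\min_{x\in\mathbb R^{n_x}}V_0(x)\quad\text{s.t.}\quad V_i(x)\le0,\ \ i=1,\dots,n,\qquad V_i(x):=\max_{w\in W_i}H_i(x,w),\tag{1}$$

in which the functions $H_i$ are concave in the uncertainty $w\in\mathbb R^{n_w}$ but need not be convex in $x$. In applications such as robust optimal control, every call of $H_i$ requires a simulation and dominates the cost of a convex subproblem. We therefore count *evaluations*. One evaluation returns the value, gradient and Hessian of each $H_i$ at one point $(x,s_i)$.

For this situation, Houska and Diehl [10] proposed sequential convex bilevel programming. Their local convergence theorem [10, Theorem 3] gives superlinear convergence of full steps, and quadratic convergence for exact Hessians. It requires the reduction ansatz, that is, linear independence, strict complementarity and second order sufficiency in every lower level problem. The same three conditions are imposed on the upper level. They also point out that the fast rate can be lost on nonconvex problems if the subproblem is required to be convex, an effect first described in [4].

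Other methods relax parts of these hypotheses. The semismooth Newton method of Stein and Tezel [20] dispenses with strict complementarity, but keeps regular, isolated worst cases. The quadratically convergent discretization method of Seidel and Küfer [19] weakens the upper level conditions and retains the reduction ansatz. Polak and coauthors [16,17] obtain the order $3/2$ under convexity in $x$, using second order models at all points of the index set or of increasingly fine discretizations. For finitely many smooth constraints, Anitescu [1] proves superlinear convergence under quadratic growth and the Mangasarian–Fromovitz condition. Newton-type methods for non-isolated solutions [8,11] rely on a Lipschitz error bound for the optimality system. Recent superlinear rates for min–max problems concern the strongly concave case [12] or the convex–linear case [21], while the results of [14] for merely concave problems of the form (1) are sublinear complexity bounds.

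Non-unique worst cases cannot be dismissed as exceptional. They create kinks of $V_i$, and minimizers tend to lie on kinks (see Example 1). The difficulty is that the second order behavior of $V_i$ then depends on the Hessians of $H_i$ along the whole set of worst cases, which a Taylor model at one scenario does not see. We know of no earlier superlinear convergence result for (1) that assumes only quadratic growth in this situation and uses a bounded number of evaluations per iteration.

Our approach does not try to approximate $V_i$ to second order. The tangent plane in $w$ at *any* worst case gives an upper bound on $V_i$ which is exact at the solution, and such a bound inherits quadratic growth. Section 2 introduces this bound, and Sect. 3 analyzes it along the set of worst cases.

The main result is Theorem 1 in Sect. 4. For semialgebraic uncertainty sets and data with Lipschitz third derivatives, it gives local R-superlinear convergence under quadratic growth on both levels. For such sets, it also recovers the quadratic rate of [10], with the same smoothness and one evaluation per iteration, under weaker regularity conditions and with convex subproblems only. In contrast to [10], we solve several convex programs per evaluation and do not linearize the sets $W_i$. Section 5 gives examples, one of which shows that the unmodified iteration can converge only linearly under our assumptions. Section 6 concludes.

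## 2 A conservative approximation from a single scenario

**Assumption 1** The sets $W_i\subset\mathbb R^{n_w}$ are non-empty, compact and convex. The functions $H_i:\mathbb R^{n_x}\times\mathbb R^{n_w}\to\mathbb R$ have locally Lipschitz Hessians and are concave in $w$ for every $x$.

**Assumption 2** The sets $W_i$ are semialgebraic or, more generally, definable in a common o-minimal structure on the real field [5].

Assumption 2 covers ellipsoids, boxes, polytopes and spectrahedra. It does not concern the functions $H_i$, and no constraint qualification is imposed on a description of $W_i$.

We attach a scenario $s_i\in\mathbb R^{n_w}$ to each function and write $z=(x,s_0,\dots,s_n)$. The Euclidean norm is $|\cdot|$. The set $B(z,r)$ is the product of the closed balls of radius $r$ around the blocks of $z$, and $\operatorname{dist}(z,\cdot)$ refers to the corresponding block maximum norm. Concavity gives

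$$\ell_i(z,w):=H_i(x,s_i)+\nabla_wH_i(x,s_i)^T(w-s_i)\ \ge\ H_i(x,w).\tag{2}$$

Maximizing over $w$ yields the bound of Frank and Wolfe [9]. Treating $s_i$ as a minimization variable is a form of the lifting by lower level Wolfe duality due to Diehl, Houska, Stein and Steuermann [3].

Fix a penalty weight $\nu>0$. Following the usual perspective construction (see, e.g., [18]), we collect multipliers and uncertainties in the compact convex set

$$C:=\{\lambda=(\chi_i,\chi_iw_i)_{i=0}^n\mid \chi_0=1,\ \ 0\le\chi_i\le\nu\ (i\ge1),\ \ w_i\in W_i\}.\tag{3}$$

For functions $f_i$ which are affine in $w$, we write $f(\lambda):=\sum_i\chi_if_i(w_i)$. This is linear in $\lambda$. Norms and $O(\cdot)$-estimates of affine functions of $w$ refer to their coefficients. By (2), the exact penalty function satisfies

$$\Phi(x):=V_0(x)+\nu\sum_{i=1}^n\max\{0,V_i(x)\}\ \le\ \Psi(z):=\max_{\lambda\in C}\ell(z,\lambda).\tag{4}$$

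We call $x$ *stationary* if some $\lambda\in C$ satisfies $\sum_i\chi_i\nabla_xH_i(x,w_i)=0$ and $\sum_i\chi_iH_i(x,w_i)=\Phi(x)$. At a feasible point, these equations are the KKT conditions of (1). The residual

$$E(z,\lambda):=\Big|\sum_i\chi_i\nabla_xH_i(x,w_i)\Big|+\Big(\Psi(z)-\sum_i\chi_iH_i(x,w_i)\Big)\tag{5}$$

can be computed without evaluating $V_i$. Both of its terms are non-negative, and $E(z,\lambda)=0$ implies that $x$ is stationary.

## 3 Growth conditions and the set of worst cases

Let $x^*$ be feasible for (1), and let $S_i$ be the compact convex set of maximizers of $H_i(x^*,\cdot)$ over $W_i$. We write

$$V_i^*:=V_i(x^*),\quad\Phi^*:=\Phi(x^*),\quad d_i(w):=\min_{s\in S_i}|w-s|,\quad Z^*:=\{x^*\}\times S_0\times\dots\times S_n.$$

**Assumption 3** There is a constant $c>0$ such that

$$\Phi(x)\ge\Phi^*+c|x-x^*|^2\quad\text{for all $x$ near $x^*$},\tag{6}$$

$$V_i^*-H_i(x^*,w)\ge c\,d_i(w)^2\quad\text{for all }w\in W_i,\ i=0,\dots,n.\tag{7}$$

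*Remark 1* Condition (7) is imposed at $x^*$ only. It follows from lower level second order sufficiency, because local growth extends to $W_i$ by concavity and compactness.

Condition (6) holds for large $\nu$ if $V_0$ grows quadratically on the feasible set, say with constant $c'$, and the extended Mangasarian–Fromovitz condition holds. The latter asks for a direction $\xi$ with $\nabla_xH_i(x^*,w)^T\xi<0$ for all active $i$ and all $w\in S_i$. It implies that the distance $t$ from a point $x$ near $x^*$ to the feasible set is at most $K\sum_{i\ge1}\max\{0,V_i(x)\}$, see [2]. If $K$ is also a Lipschitz constant of $V_0$, comparison with a nearest feasible point gives

$$\Phi(x)\ge\Phi^*+\tfrac{c'}2|x-x^*|^2+(\nu/K-K-c't)\,t.$$

Let $P_i$ be the orthogonal projector onto the span of $S_i-S_i$, and put

$$v_i(w):=(I-P_i)(w-\bar s),\qquad M_i(w):=-\nabla^2_{ww}H_i(x^*,w)\succeq0,$$

where $\bar s\in S_i$. The normal component $v_i(w)$ does not depend on $\bar s$, and $|v_i(w)|\le d_i(w)$. The next lemma shows that one worst case determines the first derivatives at all others. The constancy of the gradient in part 1 is due to Mangasarian [13].

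**Lemma 1** *Let Assumption 1 hold.*

1. *The gradient $\nabla_wH_i(x^*,\cdot)$ has a constant value $b_i$ on $S_i$, and $M_i(\bar s)P_i=0$ for all $\bar s\in S_i$. The function $\beta_i(w):=b_i^T(\bar s-w)$ is independent of $\bar s\in S_i$ and non-negative on $W_i$.*
2. *The affine map $a_i(w):=\nabla_xH_i(x^*,\bar s)+\nabla^2_{xw}H_i(x^*,\bar s)P_i(w-\bar s)$ is independent of $\bar s\in S_i$ and agrees with $\nabla_xH_i(x^*,\cdot)$ on $S_i$.*

*Proof* Let $\bar s,\bar w\in S_i$ and $u=\bar w-\bar s$. The function $H_i(x^*,\cdot)$ is constant on the segment between these points. Along this segment we thus have $\nabla_wH_i^Tu=0$ and $u^TM_iu=0$, and hence $M_iu=0$. Together with the optimality of $\bar s$, this proves part 1.

For $e\in\mathbb R^{n_x}$ and $t>0$, the function $(H_i(x^*+te,\cdot)-V_i^*)/t$ is concave on $S_i$. So is its limit $e^T\nabla_xH_i(x^*,\cdot)$ as $t\downarrow0$. Since $e$ can be replaced by $-e$, the map $\nabla_xH_i(x^*,\cdot)$ is affine on $S_i$. Differentiating it at $\bar s$ in the directions $S_i-\bar s$, which span the range of $P_i$, proves part 2. □

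For $\bar z=(x^*,\bar s_0,\dots,\bar s_n)\in Z^*$, Lemma 1 yields

$$\begin{aligned}\ell_i(\bar z,w)&=V_i^*-\beta_i(w),\\ \nabla_x\ell_i(\bar z,w)&=a_i(w)+\nabla^2_{xw}H_i(x^*,\bar s_i)\,v_i(w),\\ \nabla_{s_i}\ell_i(\bar z,w)&=-M_i(\bar s_i)\,v_i(w).\end{aligned}\tag{8}$$

In particular, $\Psi=\Phi^*$ on $Z^*$. We introduce the linear maps

$$\beta(\lambda):=\sum_{i=0}^n\chi_i\beta_i(w_i)-\sum_{i=1}^n\chi_iV_i^*,\qquad A\lambda:=\Big(\sum_{i=0}^n\chi_ia_i(w_i),\ \chi_0v_0(w_0),\dots,\chi_nv_n(w_n)\Big).$$

The minimum of $\beta$ over $C$ is zero, and (8) takes the form

$$\ell(\bar z,\lambda)=\Phi^*-\beta(\lambda),\qquad\nabla_z\ell(\bar z,\lambda)=J(\bar z)A\lambda\tag{9}$$

with matrices $J(\bar z)$ that are bounded on $Z^*$. Neither $\beta$ nor $A$ depends on $\bar z$. This will make our estimates uniform over $Z^*$.

Next, we show that (7) is inherited by the quadratic Taylor polynomial at any worst case, even far from the point of expansion.

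**Lemma 2** *Let Assumption 1 and (7) hold. There is a constant $c_1>0$ such that, for all $\bar s\in S_i$ and $w\in W_i$,*

$$c_1d_i(w)^2\le\beta_i(w)+v_i(w)^TM_i(\bar s)v_i(w)\le\beta_i(w)+d_i(w)\,|M_i(\bar s)v_i(w)|.\tag{10}$$

*Proof* Only the first inequality needs a proof. The function $D(w):=V_i^*-H_i(x^*,w)-\beta_i(w)$ vanishes on $S_i$ together with its gradient, and its Hessian is $M_i$. Let $\bar w$ be the projection of $w$ onto $S_i$, and write $u=w-\bar w$, $d=|u|$ and $v=v_i(w)=(I-P_i)u$. Since $M_i(\bar w)P_i=0$, condition (7) and a Taylor expansion of $D$ at $\bar w$ give

$$c\,d^2\le\beta_i(w)+K|v|^2+Kd^3.$$

Here and below, $K$ depends only on the problem.

For $t\in(0,1]$, consider $y=\bar s+t(w-\bar s)\in W_i$. We have $d_i(y)\ge t|v|$ and $\beta_i(y)=t\beta_i(w)$. Moreover, $y=\bar y+tu$ with $\bar y=\bar s+t(\bar w-\bar s)\in S_i$, and $M_i(\bar y)=M_i(\bar s)+O(t)$. Applying (7) at $y$ and expanding $D$ at $\bar y$, we find

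$$c\,t^2|v|^2\le t\beta_i(w)+\tfrac12t^2v^TM_i(\bar s)v+Kt^3d^2.$$

The two estimates combine to

$$c\,d^2\le\Big(1+\frac K{ct}\Big)\beta_i(w)+\frac K{2c}v^TM_i(\bar s)v+\Big(\frac{K^2t}c+Kd\Big)d^2.$$

Fixing $t\le c^2/(4K^2)$ proves the claim for $d\le c/(4K)$.

For general $w$, apply this result to $\bar w+\theta u$, where $\theta\in(0,1]$ is fixed such that $\theta\operatorname{diam}W_i\le c/(4K)$. This multiplies each of $d$, $v$ and $\beta_i$ by $\theta$, so the claim follows with a smaller constant. □

Convex subproblems can only be expected to locate approximately stationary points of a nonconvex model. The following identity will show that such points are good enough. Its proof uses definable curves, in the spirit of the work of Drusvyatskiy and Ioffe [6] on quadratic growth of semialgebraic functions.

**Lemma 3** *Let Assumptions 1 and 2 hold, and let $0<\rho_k\to0$. Suppose that $\lambda_k$ maximizes $-\beta(\lambda)+p_k^TA\lambda+q_k^T\lambda$ over $C$, where*

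$$p_k=O(\rho_k),\qquad A\lambda_k=O(\rho_k),\qquad q_k=O(\rho_k^2).$$

*Then $2\beta(\lambda_k)=p_k^TA\lambda_k+o(\rho_k^2)$.*

*Proof* We use three facts from [5]. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable families of non-empty sets have definable selections. A definable real function on $(0,t_0)$ is monotone and continuously differentiable near zero, with definable derivative.

Suppose that the claim fails. Then there are $K,\eta>0$ such that, for arbitrarily small $t>0$, some triple $(p,q,\lambda)$ has the maximizing property and satisfies

$$|p|\le Kt,\quad|A\lambda|\le Kt,\quad|q|\le Kt^2,\quad|2\beta(\lambda)-p^TA\lambda|\ge\eta t^2.$$

The set of such $t$ is definable, so it contains an interval $(0,t_0)$. After decreasing $t_0$, we can select a definable $C^1$ curve $(p(t),q(t),\lambda(t))$ of such triples.

The bounded functions $p(t)/t$ and $A\lambda(t)/t$ have limits $p_0$ and $u_0$ as $t\downarrow0$. The components of $A\dot\lambda(t)$ and $t\dot\lambda(t)$ have limits in $[-\infty,\infty]$. By l'Hôpital's rule, $A\dot\lambda(t)\to u_0$. Moreover, $t\dot\lambda(t)\to0$, because otherwise $\lambda(t)$ would be unbounded.

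For fixed $t$, the function $\tau\mapsto-\beta(\lambda(\tau))+p(t)^TA\lambda(\tau)+q(t)^T\lambda(\tau)$ is maximal at $\tau=t$. Hence

$$\frac{d}{dt}\beta(\lambda(t))=p(t)^TA\dot\lambda(t)+q(t)^T\dot\lambda(t)=t\,p_0^Tu_0+o(t).$$

The maximizing property also gives $\beta(\lambda(t))\to\min_C\beta=0$. Integration yields $2\beta(\lambda(t))=t^2p_0^Tu_0+o(t^2)=p(t)^TA\lambda(t)+o(t^2)$, a contradiction. □

The last notion of this section is needed only in the third case of the main theorem.

**Definition 1** Let $\mathcal A:=\{i\ge1\mid V_i^*=0\}$. We call $x^*$ *transversal* if, for every choice of affine functions $f_i$, $i\in\mathcal A\cup\{0\}$, there is a vector $\zeta\in\mathbb R^{n_x}$ such that $w\mapsto f_i(P_iw)+a_i(w)^T\zeta$ is zero for $i\in\mathcal A$ and constant for $i=0$.

If all $S_i$ are singletons, transversality is the linear independence of the active upper level gradients, called ELICQ in [10].

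## 4 Sequential convex bilevel programming with lifted models

Let $z^k=(x^k,s_0^k,\dots,s_n^k)$ be an iterate with $s_i^k\in W_i$. Let $Q_i$ be the second order Taylor polynomial of $H_i$ at $(x^k,s_i^k)$, and put $\Delta_i:=(x-x^k,s_i-s_i^k)$. We approximate $\ell_i$ by

$$m_i(z,w):=Q_i(x,s_i)+\nabla_wQ_i(x,s_i)^T(w-s_i)+\frac12\sum_{j=1}^{n_w}(w-s_i^k)_j\,\Delta_i^TT_{ij}\Delta_i.\tag{11}$$

This model is quadratic in $z$ and affine in $w$. For $T_{ij}=0$, minimizing $\max_{w\in W_i}m_i$ over $s_i$ returns $\max_{w\in W_i}Q_i(x,w)$, a quadratic lower level model as in [10]. The last term describes how the curvature changes with the scenario. When it is needed, we use the difference quotients

$$T_{ij}=\big(\nabla^2H_i(x^k,s_i^k+r_ke_j)-\nabla^2H_i(x^k,s_i^k)\big)/r_k,\tag{12}$$

where $e_j$ is the $j$th unit vector and $r_k$ is the current radius. Each index $j$ costs one additional evaluation. The matrices may be reused in later iterations, as in classical discretized Newton methods [15].

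Let $L\ge1$ be a bound for $\|\nabla_z^2m(\cdot,\lambda)\|$ on $C$. We compute it from the Hessian coefficients by the triangle inequality, so that it stays bounded whenever they do.

A *stage* with radius $\rho$ starts from a point $y^0$ whose scenarios lie in the sets $W_i$. With $\mathcal B:=B(y^0,3\rho)$, it performs two steps.

**(S1)** For $j=0,\dots,N-1$, compute a saddle point $(y^{j+1},\lambda^{j+1})$ of the convex bilevel program

$$\min_{y\in\mathcal B}\ \max_{\lambda\in C}\ \big\{m(y^j,\lambda)+\nabla_zm(y^j,\lambda)^T(y-y^j)+L|y-y^j|^2\big\}.\tag{13}$$

Let $\lambda^+$ be the multiplier belonging to a shortest step $y^{j+1}-y^j$.

**(S2)** Let $x^+$ be the $x$-component of $y^N$. For each $i$, let $s_i^+$ maximize the concave function $Q_i(x^+,\cdot)$ over the points of $W_i$ within distance $3\rho$ of the $i$th scenario of $y^0$. Return $y^+=(x^+,s_0^+,\dots,s_n^+)\in\mathcal B$ and $\lambda^+$.

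Step (S1) is the prox-linear method (see [7]) applied to the model. Its lower level problems are decoupled and have linear objectives. All subproblems are convex and solvable, and a stage requires no evaluation.

The method uses prescribed radii with $0<r_{k+1}\le r_k/2$. *Iteration $k$* builds the model at $z^k$. Starting from $z^k$, it then performs consecutive stages with $\rho=r_k,r_k/2,r_k/4,\dots$ as long as $\rho>r_{k+1}$. The output of the last stage is $(z^{k+1},\lambda_{k+1})$. Since a stage moves each block by at most $3\rho$, all stage outputs of iteration $k$ lie in $B(z^k,6r_k)$, and

$$z^{k'}\in B(z^k,12r_k)\quad\text{for all }k'\ge k.\tag{14}$$

### 4.1 Analysis of a single stage

In this subsection, a model is any family of functions $m_i$, quadratic in $(x,s_i)$ and affine in $w$, together with quadratic functions $Q_i$ that are concave in $w$. Errors normal to $S_i$ may be one order larger than the remaining errors.

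**Definition 2** A model is *$(\gamma,\rho)$-accurate* at $\bar z\in Z^*$ if, on $B(\bar z,5\rho)$, we have

$$m_i(z,w)-\ell_i(z,w)=\alpha_i(z,w)+g_i(z)^Tv_i(w),\tag{15}$$

where $\alpha_i$ is affine in $w$, both $\alpha_i$ and $g_i$ are $C^1$ and depend on $z$ only through $(x,s_i)$, and

$$\|\alpha_i\|\le\gamma\rho^2,\quad\|\nabla_z\alpha_i\|\le\gamma\rho,\quad|g_i|\le\gamma\rho,\quad\|\nabla_zg_i\|\le\gamma,\quad|\nabla_w(Q_i-H_i)(x,s_i)|\le\gamma\rho.$$

**Proposition 1** *Let Assumptions 1–3 hold. For every $K_0$ there is a $\gamma>0$ with the following property. Suppose that $\rho\le\gamma$, that $N\ge1/\gamma$, and that $L$ and the coefficients of $\nabla_z^2m_i$ are bounded by $K_0$. If the model is $(\gamma,\rho)$-accurate at $\bar z\in Z^*$ and $y^0\in B(\bar z,2\rho)$, then*

$$\operatorname{dist}(y^+,Z^*)\le\rho/4\qquad\text{and}\qquad E(y^+,\lambda^+)\le\sqrt\rho.$$

*Proof* Otherwise, there is a sequence of counterexamples with $\gamma\to0$. We suppress its index and show that $\operatorname{dist}(y^+,Z^*)=o(\rho)$ and $E(y^+,\lambda^+)=O(\rho)$ along the sequence, which is a contradiction. The point $\bar z$ may vary in the compact set $Z^*$. We write $\psi(z):=\max_Cm(z,\lambda)$ and $M_i:=M_i(\bar s_i)$, and note that $B(\bar z,\rho)\subset\mathcal B\subset B(\bar z,5\rho)$.

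*Step 1: a lower bound.* Let $z\in\mathcal B$, let $w$ maximize $H_i(x,\cdot)$ over $W_i$, and let $\bar w$ be its projection onto $S_i$. Then

$$c\,d_i(w)^2\le\big[H_i(x^*,\bar w)-H_i(x,\bar w)\big]-\big[H_i(x^*,w)-H_i(x,w)\big]=O(\rho)\,d_i(w).$$

Hence $v_i(w)=O(\rho)$, and (2) and (15) give $m_i(z,w)\ge V_i(x)-O(\gamma\rho^2)$. By (6), we have uniformly on $\mathcal B$

$$\psi(z)\ge\Phi^*+c|x-x^*|^2-o(\rho^2).\tag{16}$$

*Step 2: a comparison point.* Put $\eta:=\sqrt\gamma\,\rho$. The minimax theorem, (8) and (15) yield

$$\begin{aligned}\min_{|u|\le\eta}\max_{w\in W_i}\big\{m_i(\bar z,w)+\nabla_{s_i}m_i(\bar z,w)^Tu\big\}&=\max_{w\in W_i}\big\{m_i(\bar z,w)-\eta|\nabla_{s_i}m_i(\bar z,w)|\big\}\\&\le V_i^*+O(\gamma\rho^2)+\max_{w\in W_i}\big\{2\gamma\rho\,d_i(w)-\beta_i(w)-\eta|M_iv_i(w)|\big\}.\end{aligned}$$

If $d_i(w)\le\eta$, the last bracket is at most $2\gamma\rho^2$. If $d_i(w)>\eta$, multiplying (10) by $\eta/d_i(w)$ shows that it is at most $(2\gamma-c_1\sqrt\gamma)\rho\,d_i(w)$, which is negative for small $\gamma$.

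Let $u_i$ attain the minimum and put $\tilde z:=\bar z+(0,u_0,\dots,u_n)$. The second order terms of $m_i$ contribute $O(\eta^2)$, so that

$$\psi(\tilde z)\le\Phi^*+o(\rho^2),\qquad\tilde z-\bar z=o(\rho).\tag{17}$$

*Step 3: a short step.* After maximization over $\lambda$, the objective of (13) lies between $\psi(y)+\frac L2|y-y^j|^2$ and $\psi(y)+\frac{3L}2|y-y^j|^2$. Comparison with $y^j$, and for $j=0$ with $\tilde z$, gives

$$\psi(y^{j+1})+\tfrac L2|y^{j+1}-y^j|^2\le\psi(y^j),\qquad\psi(y^1)\le\Phi^*+O(\rho^2).$$

Summing over $j\ge1$ and using (16), we see that a shortest step has length $O(\rho/\sqrt{N-1})=o(\rho)$. For this index $j$, put $y:=y^{j+1}$, $\lambda:=\lambda^+$ and $\xi:=\nabla_zm(y,\lambda)$. The saddle point conditions imply

$$\xi^T(z-y)\ge-o(\rho^2)\quad\text{for all }z\in\mathcal B,\qquad\psi(y)\le m(y,\lambda)+o(\rho^2).\tag{18}$$

*Step 4: the multiplier.* If $\xi\ne0$, we insert $z=\tilde z-\rho\xi/(2|\xi|)\in\mathcal B$ into (18). With (16) and (17), this gives

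$$\tfrac\rho2|\xi|\le\xi^T(\tilde z-y)+o(\rho^2)\le m(\tilde z,\lambda)-m(y,\lambda)+O(\rho^2)\le\psi(\tilde z)-\psi(y)+O(\rho^2)\le O(\rho^2).$$

Thus $\xi=O(\rho)$, and therefore $\nabla_zm(\bar z,\lambda)=O(\rho)$. By (8) and (15), the $s_i$-block of this estimate yields

$$\chi_i|M_iv_i(w_i)|\le O(\rho)+\gamma\chi_id_i(w_i).$$

If $\chi_i>0$, then $w_i$ maximizes over $W_i$ the linearization of $m_i$ in (13) at the point $y$. This is an affine function of $w$ with slope $b_i+O(\rho)$. Comparing $w_i$ with its projection onto $S_i$ gives $\beta_i(w_i)\le O(\rho)\,d_i(w_i)$. Lemma 2 then shows that $c_1d_i(w_i)\le O(\rho)+|M_iv_i(w_i)|$. We multiply by $\chi_i$ and use the preceding display to obtain the first of the estimates

$$\chi_id_i(w_i)=O(\rho),\qquad A\lambda=O(\rho).\tag{19}$$

The second follows from the first and from the $x$-block of $\nabla_zm(\bar z,\lambda)=O(\rho)$.

*Step 5: the value of the model.* Put $h:=y-\bar z=O(\rho)$. We expand the quadratic function $m$ at $\bar z$ and use (9) and (15). For every $\lambda'\in C$, this gives

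$$m(y^j,\lambda')+\nabla_zm(y^j,\lambda')^T(y-y^j)=\Phi^*-\beta(\lambda')+p^TA\lambda'+q^T\lambda'.$$

Here $p=J(\bar z)^Th+O(\gamma\rho)$ absorbs the terms containing $g_i$, while $q=O(\rho^2)$ absorbs those containing $\alpha_i$ and all second order terms. The left side is maximized by $\lambda$. In view of (19), Lemma 3 applies and yields

$$2\beta(\lambda)=p^TA\lambda+o(\rho^2)=\nabla_zm(\bar z,\lambda)^Th+o(\rho^2).\tag{20}$$

By (19), we also have $m(\bar z,\lambda)=\Phi^*-\beta(\lambda)+o(\rho^2)$. The trapezoidal rule is exact for the affine gradient of $m(\cdot,\lambda)$, so that

$$m(y,\lambda)=m(\bar z,\lambda)+\tfrac12\nabla_zm(\bar z,\lambda)^Th+\tfrac12\xi^Th=\Phi^*+\tfrac12\xi^Th+o(\rho^2).$$

Choosing $z=\bar z$ in (18) gives $\xi^Th\le o(\rho^2)$. Hence $\psi(y^N)\le\psi(y)\le\Phi^*+o(\rho^2)$, and (16) implies $x^+-x^*=o(\rho)$.

*Step 6: the scenarios.* Since $\bar s_i$ is feasible in (S2), we have $\nabla_wQ_i(x^+,s_i^+)^T(\bar s_i-s_i^+)\le0$. This gradient differs from $\nabla_wH_i(x^*,s_i^+)$ by $o(\rho)$. By (7) and concavity,

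$$c\,d_i(s_i^+)^2\le\nabla_wH_i(x^*,s_i^+)^T(\bar s_i-s_i^+)\le o(\rho^2).$$

Thus $\operatorname{dist}(y^+,Z^*)=o(\rho)$.

*Step 7: the residual.* The function $\Psi$ is locally Lipschitz and equals $\Phi^*$ on $Z^*$, so $\Psi(y^+)=\Phi^*+O(\rho)$. Lemma 1 and (19) give

$$\sum_i\chi_i\nabla_xH_i(x^+,w_i)=\sum_i\chi_ia_i(w_i)+O(\rho)=O(\rho),$$

$$\sum_i\chi_iH_i(x^+,w_i)=\sum_i\chi_iV_i^*+O(\rho)\ge\Phi^*-\beta(\lambda)-O(\rho).$$

Since $\beta(\lambda)=O(\rho^2)$ by (20), we conclude that $E(y^+,\lambda^+)=O(\rho)$. □

### 4.2 Local convergence analysis

The radii are governed by a parameter $\Lambda$.

**Theorem 1** *Let Assumptions 1–3 hold, and consider one of the following cases.*

* **(a)** *The functions $H_i$ have locally Lipschitz third derivatives. Every matrix $T_{ij}$ used in iteration $k$ was computed by (12) in one of the iterations $\kappa(k),\dots,k$, where $0\le\kappa(k)\le k$. The radii satisfy $r_{k+1}=\Lambda r_k\sqrt{r_{\kappa(k)}}$.*
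* **(b)** *All sets $S_i$ are singletons, $T_{ij}=0$, and $r_{k+1}=\Lambda r_k^{3/2}$.*
* **(c)** *The point $x^*$ is transversal. The data and matrices are as in (a) with $\kappa(k)=k$, or as in (b). The radii satisfy $r_{k+1}=\Lambda r_k^2$.*

*There is a constant $K\ge1$, depending only on the problem, $x^*$ and $\nu$, with the following property. If $N,\Lambda\ge K$ and $\operatorname{dist}(z^0,Z^*)\le r_0\le1/(4\Lambda^2)$, then for all $k$*

$$|x^k-x^*|\le\operatorname{dist}(z^k,Z^*)\le r_k,\qquad E(z^{k+1},\lambda_{k+1})\le2\sqrt{r_k}.\tag{21}$$

*Moreover, $z^k$ converges to a point $z^\infty\in Z^*$, and $z^\infty\in B(z^k,12r_k)$ for all $k$.*

*Proof* In all cases we have $r_{k+1}\le r_k/2$. Suppose that the distance bound holds up to index $k$. Then all evaluation points so far lie in a fixed compact set. Hence $T_{ij}$, $L$ and the coefficients of $\nabla_z^2m_i$ are bounded by a constant $K_0$. This constant, and all constants in the $O(\cdot)$-terms below, are independent of $k$, $N$ and $\Lambda$.

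Write $r:=r_k$. Put $\varepsilon:=r_{\kappa(k)}\ge r$ in case (a) and $\varepsilon:=r$ otherwise. Consider a stage of iteration $k$ with $y^0\in B(\bar z,\rho)$ for some $\bar z\in Z^*$. We show that, for large $K$,

$$\operatorname{dist}(y^+,Z^*)\le\rho/2,\qquad E(y^+,\lambda^+)\le2\sqrt r.\tag{22}$$

The last stage has $\rho/2\le r_{k+1}$. Thus (21) follows from (22) by induction over stages and iterations, and the final statement follows from (14).

We first estimate the model error on $B(\bar z,5\rho)\subset B(z^k,12r)$. With $R_i:=Q_i-H_i$, evaluated at $(x,s_i)$, we have

$$m_i-\ell_i=\big[R_i-\nabla_wR_i^T(s_i-s_i^k)\big]+g_i^T(w-s_i^k),\qquad(g_i)_j:=\partial_{w_j}R_i+\tfrac12\Delta_i^TT_{ij}\Delta_i.$$

Since the Hessians are Lipschitz, the bracket is $O(r^3)$ and its gradient is $O(r^2)$. Likewise,

$$\nabla_wR_i=O(r^2),\qquad g_i=O(r^2),\qquad\nabla_zg_i=O(r).\tag{23}$$

In addition, $P_ig_i=O(\varepsilon r^2)$ and $\nabla_z(P_ig_i)=O(\varepsilon r)$. For singletons this holds because $P_i=0$. If (12) is used, it follows from Taylor's theorem, since (14) gives $T_{ij}=\partial_{w_j}\nabla^2H_i(x^k,s_i^k)+O(\varepsilon)$.

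Now write $w-s_i^k=v_i(w)-v_i(s_i^k)+P_i(w-s_i^k)$, where $|v_i(s_i^k)|\le r$. We obtain (15) with a function $\alpha_i$ that depends on $w$ only through $P_iw$ and satisfies

$$\alpha_i=O(\varepsilon r^2),\qquad\nabla_z\alpha_i=O(\varepsilon r).\tag{24}$$

In cases (a) and (b), we have $\rho>\Lambda r\sqrt\varepsilon$ and $\rho\le r\le\varepsilon\le\Lambda^{-2}$. By (23) and (24), the model is $(O(1/\Lambda),\rho)$-accurate at $\bar z$. Proposition 1 gives (22).

In case (c), we know only that $\rho>\Lambda r^2$, so $\alpha_i=O(r^3)$ may be too large. We remove its leading part by a shift in $x$. By transversality, there is a vector $\zeta$ such that

$$\sigma_i(w):=\alpha_i(\bar z,w)+a_i(w)^T\zeta$$

is zero for $i\in\mathcal A$ and constant for $i=0$. These conditions form a solvable linear system with a fixed matrix, so we may take $\zeta=O(r^3)$. Identify $\zeta$ with $(\zeta,0,\dots,0)$ and define

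$$\tilde m_i(z,w):=m_i(z+\zeta,w)-\sigma_i(w),\qquad\tilde Q_i(x,w):=Q_i(x+\zeta,w).$$

Up to the shift $\zeta$, the stage for the new model started at $y^0-\zeta$ coincides with the given stage. Indeed, the constant $\sigma_0$ has no effect on (13). For inactive constraints, the linearizations of both models are at most $V_i^*+O(r)<0$, which forces $\chi_i=0$.

Since $m_i$ is quadratic in $z$,

$$m_i(z+\zeta,w)-m_i(z,w)=\nabla_xm_i(\bar z,w)^T\zeta+\zeta^T\nabla_z^2m_i(\bar z,w)\,(z-\bar z+\zeta/2).$$

By (8), (15), (23) and (24), the gradient $\nabla_xm_i(\bar z,w)$ is the sum of $a_i(w)$, a bounded matrix times $v_i(w)$, and an affine function of size $O(r^2)$. Consequently, $\tilde m_i-\ell_i$ has the form (15) with

$$\tilde\alpha_i=\alpha_i(z,w)-\alpha_i(\bar z,w)+O(r^3\rho)=O(r^2\rho),\quad\nabla_z\tilde\alpha_i=O(r^2),\quad\tilde g_i=O(r^2),\quad\nabla_z\tilde g_i=O(r).$$

We also have $\nabla_w(\tilde Q_i-H_i)=O(r^2)$. Since $r^2<\rho/\Lambda$, the new model is $(O(1/\Lambda),\rho)$-accurate at $\bar z$. For large $K$ we have $|\zeta|\le\rho/4$, so that $y^0-\zeta\in B(\bar z,2\rho)$. We apply Proposition 1 and shift back, using that $E$ is locally Lipschitz in $z$. This gives $\operatorname{dist}(y^+,Z^*)\le\rho/2$ and $E(y^+,\lambda^+)\le\sqrt\rho+O(r^3)$, which implies (22). □

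**Corollary 1** *Under the hypotheses of Theorem 1, the following rates hold.*

| Case | Computation of $T_{ij}$ | Evaluations | R-order at least |
|---|---|---|---|
| (a) | all at $k=0$, then one index $j$ per iteration, cyclically | $2$ per iteration for $k\ge1$ | $\tau$ |
| (a) | all in every iteration | $n_w+1$ per iteration | $3/2$ |
| (a) | all in every second iteration | $n_w+2$ per cycle of two iterations | $2$ per cycle |
| (b) | none | $1$ per iteration | $3/2$ |
| (c) | all in every iteration | $n_w+1$ per iteration | $2$ |
| (c), singletons | none | $1$ per iteration | $2$ |

*Here $\tau>1$ solves $\tau^{n_w}=\tau^{n_w-1}+\frac12$. In each row, for a fixed problem and fixed parameters, the accuracy $|x^k-x^*|\le\delta$ is reached with $O(\log\log(1/\delta))$ evaluations and $O(\log(1/\delta))$ convex programs.*

*Proof* In the first row, $\kappa(k)=\max\{0,k-n_w+1\}$. The numbers $u_k:=-\log(\Lambda^2r_k)>0$ satisfy $u_{k+1}=u_k+\frac12u_{\kappa(k)}$, and induction gives $u_k\ge u_0\tau^k$. In the third row, $r_{k+2}=\Lambda^2r_k^2$ for even $k$. The other orders are immediate, and the evaluation count follows.

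Iteration $k$ has at most $2\log_2(r_k/r_{k+1})$ stages, each consisting of $N+n+1$ convex programs. For $\delta<r_0$, the first radius not exceeding $\delta$ is at least $\delta^2$. Summation gives the remaining bound. □

*Remark 2* By Remark 1, the regularity hypothesis [10, Assumption 8] implies Assumption 3 for large $\nu$. It also implies that the $S_i$ are singletons and that $x^*$ is transversal. Under Assumption 2, the last row therefore covers the problems treated in [10, Theorem 3]. It needs neither strict complementarity, on either level, nor lower level linear independence. There is no conflict with the loss of superlinear convergence described in [4,10], which concerns one convex program per iteration.

*Remark 3* Assumption 2 enters only through Lemma 3. If (S1) is replaced by global minimization of $\psi$ over $\mathcal B$, then Steps 1, 2 and 6 already prove the distance estimate of Proposition 1. With this nonconvex subproblem, the distance estimates of Theorem 1 hold for arbitrary compact convex sets $W_i$.

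### 4.3 A stopping test and restarts

The constant $K$ is usually unknown, but the second inequality in (21) can be checked at the cost of one more evaluation per iteration. This allows us to combine the method with any slower, globally convergent one.

Suppose that such a method produces points $\hat z^j$ with $\hat s_i^j\in W_i$ and $V_i(\hat x^j)-H_i(\hat x^j,\hat s_i^j)\to0$. Fix a row of Corollary 1. For $j=1,2,\dots$ and $\Lambda=1,\dots,j$, start a run at $\hat z^j$ with $N=\Lambda$ and $r_0=1/(4\Lambda^2)$. Abort the run and pass to the next one as soon as $E(z^{k+1},\lambda_{k+1})>2\sqrt{r_k}$.

**Corollary 2** *Let Assumptions 1 and 2 hold. In a run that is never aborted, $x^k$ converges to a stationary point with the R-order of the chosen row. Such a run is reached after finitely many evaluations if $(\hat x^j)$ has a feasible accumulation point $x^*$ satisfying Assumption 3 and the hypotheses of that row.*

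*Proof* By (14), an infinite run has a limit $z^\infty\in B(z^k,12r_k)$. Along a subsequence, the components $\chi_i$ and $w_i$ of $\lambda_k$ converge. Passing to the limit in the test gives $E(z^\infty,\lambda)=0$ for some $\lambda\in C$.

For the second statement, (7) and continuity give $\operatorname{dist}(\hat z^j,Z^*)\to0$ along a subsequence. Fix an integer $\Lambda\ge K$. For some $j\ge\Lambda$, Theorem 1 applies to the run with the pair $(j,\Lambda)$. Hence this run or an earlier one is never aborted. □

The limit in Corollary 2 need not be $x^*$. As with other penalty methods, it may be an infeasible stationary point.

## 5 Examples

All examples have $n=0$, $n_x=1$ and $x^*=0$. We omit the index $i$.

*Example 1 (non-uniqueness can be stable).* Let $F(x,w)=f(x)+xw_1+w_1^2$ on the unit disc, with $f$ smooth. The concave overestimator of [10, Sect. 2.2] is

$$H(x,w)=F(x,w)+1-|w|^2=f(x)+1+xw_1-w_2^2,$$

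and $V(x)=f(x)+1+|x|$. For every $f$ with $|f'(0)|<1$, Assumption 3 holds with $S=[-1,1]\times\{0\}$, and the reduction ansatz fails. Since $a(w)=f'(0)+w_1$, the solution is transversal and Theorem 1(c) applies.

*Example 2 (no Lipschitz error bound).* Let $W$ be the unit ball of $\mathbb R^3$ and

$$H(x,w)=x^2+x(w_2-1)-(w_3-xw_1)^2.$$

Then $V(x)=x^2+|x|-x$, and $S$ is the disc $\{w\in W\mid w_3=0\}$. Assumption 3 holds with $c=1$, so Theorem 1(a) applies near every point of $Z^*$.

The only solution of the optimality system is $x=0$, $w=(0,1,0)$. At $x=0$ and $w=(\sin\theta,\cos\theta,0)$, the lower level conditions hold exactly and $|\nabla_xH|=1-\cos\theta$. The residual is thus of order $\theta^2$, while the distance to the solution is of order $|\theta|$. The error bound required in [8,11] fails.

*Example 3 (the original iteration can be slow).* Let $H(x,w)=wx^2$ and $W=[-1,1]$. Then $V(x)=x^2$ and $S=W$, so Assumption 3 holds. At an iterate $(x,s)$ with $x\ne0$ and $0<s<1$, the subproblem of [10] with exact Hessian is

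$$\min_{\Delta x}\ \max_{|w|\le1}\ \big\{w(x^2+2x\Delta x)+s\,\Delta x^2\big\}.$$

Its saddle point is $\Delta x=-x/2$, $w=s/2$. The full step iteration therefore converges only linearly. This is the known attraction to a critical multiplier [11]. The model (11) with $T_{ij}=0$ is the same function, whereas (12) makes it exact.

*Example 4 (the exponent $3/2$).* Let $H(x,w)=wx^2+(1-w)(x^3-x^2)$ and $W=[0,1]$. Again, $V(x)=x^2$ near zero and $S=W$. At $x^k=\delta>0$, the model given by (11) and (12) is

$$\psi=\max\{x^2,\ \delta^3-3\delta^2x-(1-3\delta)x^2\}.$$

Its minimizers satisfy $|x|=(2^{-1/2}+o(1))\,\delta^{3/2}$ as $\delta\downarrow0$. Without transversality, even exact minimization of this model cannot improve the exponent $3/2$ of a single iteration.

## 6 Conclusions

For concave lower level problems on compact convex semialgebraic sets, and for sufficiently smooth data, quadratic growth on both levels is enough for local superlinear convergence of a sequential convex bilevel method. The proof rests on an upper model that is exact at the solution for every choice of worst case, and on an identity showing that approximately stationary points of this model are nearly optimal. Theorem 1 admits a continuum of worst cases and retains the quadratic rate, at one evaluation per iteration, in the regular case.

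The rates are measured in evaluations, and the constant $K$ is not explicit. We have not treated quasi-Newton approximations of the upper level Hessian, which the theorem of Houska and Diehl allows, and we have not tested the method numerically.
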